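# Shrinking the trivial quantum model: one dimension is a semidefinite program, two are NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Every table of outcome probabilities for $X$ preparations is reproduced by a quantum model of dimension $X$ that merely stores the label of the preparation. Such a model explains nothing. Can a computer tell whether a smaller one exists? We show that a model of dimension $X-1$ exists if and only if one explicit semidefinite program is feasible, and that real pure states then suffice. This holds for any number of measurements and any pattern of missing entries. For classical models of partial data the same question is *NP*-hard. For quantum models the hardness begins with the second dimension, and it is severe. For some constant $\gamma>0$, it is *NP*-hard to distinguish data with an exact complex model of dimension at most $(1-\gamma)X$ from data with no exact model of dimension $X-2$.

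## 1 Introduction

Consider an experiment with $X$ preparations and $Y$ measurements, each with $Z$ outcomes. For the triples in a set $\Omega\subseteq[X]\times[Y]\times[Z]$ we know the probability $p_{xyz}$ that measurement $y$ gives outcome $z$ on preparation $x$. A quantum model consists of states $\rho_x$ and measurements $(E_{yz})_z$ with
$$\operatorname{tr}(\rho_xE_{yz})=p_{xyz}\qquad\text{for all }(x,y,z)\in\Omega .$$
We write $d(p)$ for the least dimension of a model. Stark [17] called the computation of $d(p)$ *MinDim* and proved that deciding $d(p)\le3$ is *NP*-hard.

His reason for minimizing the dimension is that some model always exists. Fill in the missing entries to obtain distributions $(\bar p_{xyz})_z$, and set
$$\rho_x=|x\rangle\langle x|,\qquad E_{yz}=\sum_x\bar p_{xyz}\,|x\rangle\langle x| .\tag{1}$$
We call (1) the *trivial model*. It fits everything and predicts nothing. A learner who cannot find the optimal model might still hope to improve on this one. We therefore ask about the top of the range of dimensions: *can one decide whether the trivial model is optimal, and if it is not, how many dimensions can one remove?*

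The first part is also the smallest case of dimension testing [8], since ruling out dimension $d$ takes at least $d+1$ preparations. The set of data with $d(p)\le X-1$ is not convex in general. Membership in it is nevertheless a convex problem.

**Theorem 1.** *Let $X\ge2$, and let $Y,Z,\Omega$ be arbitrary. The following are equivalent.*

*(a) $d(p)\le X-1$.*

*(b) The data have a real model of dimension $X-1$ with pure states.*

*(c) There are real positive semidefinite $X\times X$ matrices $H$ and $H_{yz}$ such that*
$$\operatorname{tr}H=1,\quad H\vec1=0,\quad\sum_zH_{yz}=H\ \ \forall y,\quad(H_{yz})_{xx}=p_{xyz}H_{xx}\ \ \forall(x,y,z)\in\Omega .\tag{2}$$

The main step is that any $d+1$ mixed states of a $d$-level system have linearly dependent purifications. Theorem 1 gives a complete family of dimension witnesses for this scenario. It also gives a polynomial-time algorithm that either certifies $d(p)=X$ or fits the data in dimension $X-1$, up to any prescribed exponentially small error.

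One might try to repeat the procedure, at least when the data are known to be highly compressible. For exact models, not even a second step is possible.

**Theorem 2.** *There is a constant $\gamma>0$ for which it is NP-hard to distinguish $d(p)\le(1-\gamma)X$ from $d(p)\ge X-1$. Here models are complex and reproduce the data exactly. The statement holds with $Z=3$, $Y=O(X)$ and no missing entries.*

Thus the number of removable dimensions, $X-d(p)$, cannot be approximated within a factor $o(X)$ unless $P=NP$. The constant $\gamma$ cannot exceed $1/2$ unless semidefinite feasibility is itself *NP*-hard. Indeed, if $d(p)<\lfloor X/2\rfloor$, then both halves of the list of preparations pass the test (2), and whenever both pass, a direct sum removes two dimensions.

The convexity in Theorem 1 has no classical counterpart.

**Theorem 3.** *For partial data with $Z=2$, it is NP-hard to decide whether a classical model of dimension $X-1$ exists.*

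Explicit dimension witnesses go back to [3, 8]. The semidefinite hierarchies of Navascués and Vértesi [14] give outer bounds on finite-dimensional correlations. The work closest to Theorem 1 concerns one completely observed measurement, for which $d(p)$ is the positive semidefinite rank. Lee, Wei and de Wolf [13] gave a sufficient condition for this rank to be less than maximal. Goucha and Gouveia [9], extending Camion and Hoffman [4], showed that a smaller factorization with *rank-one* factors exists exactly when a linear program is feasible. We borrow their device of absorbing the coefficients of a linear relation into the vectors. The use of Gram matrices to describe operations on pure states is standard [6]. Theorem 1 allows mixed states, arbitrary effects, incompatible measurements and missing entries.

On the side of hardness, Shitov [15] proved that positive semidefinite rank is $\exists\mathbb R$-complete, and Vavasis [18] proved that nonnegative rank is *NP*-hard. Like Stark's, these reductions separate one dimension from the next. We know of no earlier result that separates a constant fraction of $X$ from $X-1$. Our reduction uses the unique-neighbor argument for expander codes [16] and the gain graphs of [19].

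Sections 2 and 3 fix notation and state the decision problems. Section 4 outlines the arguments. Theorems 1, 2 and 3 are proved in Sections 5, 6 and 7, and Section 8 lists what remains open.

## 2 Notation

We write $[n]=\{1,\dots,n\}$ and $\vec1=(1,\dots,1)^T$. Inner products are antilinear in the first argument. A state is a positive semidefinite (psd) matrix of trace one, and a measurement is a tuple of psd matrices summing to the identity. A model is *real* if all its matrices are real and *classical* if they are all diagonal.

We always assume that the data extend to distributions $\bar p$, so that $d(p)\le X$. We often use that $\operatorname{tr}(AB)=0$ implies $AB=0$ for psd matrices $A,B$. Compressing a model to the span of the ranges of its states changes no probability.

## 3 Problem formulation

The input is an $X\times Y\times Z$ table whose entries are rational numbers or blanks.

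- *Save-$k$.* *Instance:* data $p$. *Acceptance condition:* $d(p)\le X-k$.
- *Classical-Save-1.* *Instance:* data $p$. *Acceptance condition:* $p$ has a classical model of dimension at most $X-1$.
- *Gap-3col.* *Instance:* a graph $G=(V,E)$ of maximum degree at most $\Delta_0$ with no isolated vertices. *Yes-instances:* $G$ is 3-colorable. *No-instances:* every 3-coloring leaves at least $\beta|E|$ edges monochromatic.

There are constants $\Delta_0$ and $\beta>0$ for which *Gap-3col* is *NP*-hard. This follows from the PCP theorem [1] and the bounded-degree reduction in [2]. All our reductions are deterministic and run in polynomial time.

## 4 Proof sketch

Pure states span fewer than $X$ dimensions exactly when they satisfy a linear relation. After rescaling the vectors, the relation reads $H\vec1=0$ for their Gram matrix $H$. Born's rule is homogeneous in each vector, so it stays linear in $H$. This gives (2). Purifying mixed states could destroy the relation, and Lemma 4 shows that the purifications can be chosen to keep one.

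For *Save-2* we use measurements whose first outcome occurs on only a few preparations. If it occurs on three preparations, and the linear relations among the states restrict to a two-dimensional space on these three, then its effect has rank one. Rank-one effects carry phases, and products of phases around cycles can encode a 3-coloring. Further measurements act as parity checks of an expander code. They spread any two independent relations over the whole experiment, so that enough effects have rank one to recover a nearly proper coloring. There are $\Omega(X)$ fewer of these sparse outcomes than preparations, which gives a small model when $G$ is 3-colorable.

## 5 Proof of Theorem 1

### 5.1 Dependent purifications

**Lemma 4.** *Let $\rho_1,\dots,\rho_X$ be states on $\mathbb C^d$, where $X>d$. There are a probability vector $w$ and $d\times m$ matrices $\Phi_1,\dots,\Phi_X$, for some $m$, such that*
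$$\sum_x\Phi_x=0,\qquad\Phi_x\Phi_x^*=w_x\rho_x .$$

Viewed as vectors in $\mathbb C^d\otimes\mathbb C^m$, the nonzero $\Phi_x$ are multiples of purifications of the $\rho_x$.

*Proof.* Let $A=(\sqrt{\rho_1}\ \cdots\ \sqrt{\rho_X})$, a map from $(\mathbb C^d)^X$ to $\mathbb C^d$. Let $\mathcal W$ be the nonempty compact convex set of states supported on $\ker A$. We claim that some $W\in\mathcal W$ has all its diagonal blocks $W_{xx}$ proportional to the identity.

Suppose not. The tuples of traceless parts of the blocks $W_{xx}$ then form a compact convex set that misses $0$. Hence there are traceless Hermitian matrices $T_x$ with
$$\sum_x\operatorname{tr}(T_xW_{xx})>0\qquad\text{for all }W\in\mathcal W.\tag{3}$$
Since $T_x$ is traceless, some unit vector $v_x$ has $\langle v_x,T_xv_x\rangle\le0$. The $X$ vectors $\sqrt{\rho_x}\,v_x$ lie in $\mathbb C^d$, so $\sum_xc_x\sqrt{\rho_x}\,v_x=0$ for some unit vector $c$. The pure state with vector $(c_xv_x)_x$ belongs to $\mathcal W$ and violates (3). This proves the claim.

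Write $W_{xx}=w_xI/d$ and $W=UU^*$, where $U$ has row blocks $U_x$. Then $AU=0$ and $U_xU_x^*=w_xI/d$. Take $\Phi_x=\sqrt d\,\sqrt{\rho_x}\,U_x$. ∎

### 5.2 The semidefinite program

*Proof of Theorem 1.* "(a) ⇒ (c)": Apply Lemma 4 to the states of a model, and set
$$H_{xx'}=\operatorname{Re}\operatorname{tr}(\Phi_x^*\Phi_{x'}),\qquad(H_{yz})_{xx'}=\operatorname{Re}\operatorname{tr}(\Phi_x^*E_{yz}\Phi_{x'}).$$
These are real parts of Gram matrices, so they are psd. We have $\sum_zH_{yz}=H$, and $H\vec1=0$ because $\sum_x\Phi_x=0$. The diagonal entries are $w_x$ and $w_x\operatorname{tr}(\rho_xE_{yz})$, which gives the remaining conditions.

"(c) ⇒ (b)": Let $S=\{x:H_{xx}>0\}$. The rows of $H$ outside $S$ vanish and $H\vec1=0$, so $r=\operatorname{rank}H\le|S|-1$. Write $H=B^TB$ with $B$ real of size $r\times X$, and let $b_x$ be the columns of $B$. Using the pseudoinverse $B^+$, define
$$E_{yz}=(B^+)^TH_{yz}B^+ .$$
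These matrices are psd and sum over $z$ to $I_r$. Since $0\preceq H_{yz}\preceq H$, we have $\ker B\subseteq\ker H_{yz}$ and hence $B^TE_{yz}B=H_{yz}$. For $x\in S$, the pure state $b_x/\|b_x\|$ therefore gives the probabilities $(H_{yz})_{xx}/H_{xx}$, as required.

Give each $x\notin S$ a new dimension of its own, as in (1). The total dimension is $r+X-|S|\le X-1$, and we may pad it to $X-1$.

"(b) ⇒ (a)" is immediate. ∎

### 5.3 Consequences

Exact semidefinite feasibility is not known to be in $P$. The program (2) can, however, be solved to any precision. We prove the following in Appendix A.

**Corollary 5.** *Given rational data and $\varepsilon\in(0,1]$, one can do one of the following in time polynomial in the input size and $\log(1/\varepsilon)$: correctly report that $d(p)=X$, or compute the matrices $H,H_{yz}$ of a model of dimension $X-1$ that reproduces every known entry within $\varepsilon$.*

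Next, when the trivial model is optimal, this can always be witnessed by one linear score per preparation.

**Corollary 6.** *The following are equivalent.*

- $d(p)=X$.
- *There are scores $s_x(q)=\sum_{y,z:(x,y,z)\in\Omega}\beta_{xyz}q_{xyz}$ such that every table $q$ generated in dimension $X-1$ has $s_x(q)\le s_x(p)-1$ for at least one $x$.*

*Proof.* "⇐": Otherwise take $q$ to extend $p$.

"⇒": Let $(H,H_{yz})$ range over the psd tuples satisfying the first three conditions in (2). The vectors $\big((H_{yz})_{xx}-p_{xyz}H_{xx}\big)_\Omega$ form a compact convex set, which misses $0$ by Theorem 1. Choose coefficients $\beta_{xyz}$ whose inner product with every such vector is at most $-1$. Theorem 1 applied to $q$ gives a tuple with $(H_{yz})_{xx}=q_{xyz}H_{xx}$. Hence $\sum_xH_{xx}(s_x(q)-s_x(p))\le-1$, and the $H_{xx}$ form a probability vector. ∎

As an illustration with incompatible measurements, we solve a random access problem exactly. A string $x\in\{0,1\}^n$ is encoded in a state, and measurement $i$ should return $x_i$. No randomness is shared.

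**Corollary 7.** *For $n\ge2$, the best worst-case success probability in dimension $2^n-1$ is $\frac12+\frac{\lambda_n}{2n}$, where $\lambda_n$ is the largest adjacency eigenvalue of the $n$-cube with one vertex deleted.*

*Proof.* Suppose all success probabilities are at least $(1+b)/2$, and take $H,H_{iz}$ from Theorem 1. Let $\chi_S$, for $S\subseteq[n]$, be the normalized characters of the cube. Put $\mu_S=\chi_S^TH\chi_S$, so that $\sum_S\mu_S=1$ and $\mu_\emptyset=0$. With $D_i=H_{i0}-H_{i1}$, Cauchy–Schwarz gives
$$b\le\sum_x(-1)^{x_i}(D_i)_{xx}=\sum_S\chi_{S\triangle\{i\}}^TD_i\chi_S\le\sum_S\sqrt{\mu_S\,\mu_{S\triangle\{i\}}}.$$
Summing over $i$ yields $nb\le\lambda_n$.

For equality, let $(\sqrt{\mu_S})_{S\ne\emptyset}$ be the Perron vector, which is invariant under permutations of $[n]$. Encode $x$ as $\sum_{S\ne\emptyset}(-1)^{\sum_{j\in S}x_j}\sqrt{\mu_S}\,|S\rangle$. Measure $(I\pm O_i)/2$, where $O_i|S\rangle=|S\triangle\{i\}\rangle$ and $|\emptyset\rangle$ is read as $0$. ∎

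For example, $\lambda_2=\sqrt2$. In the worst case, a qutrit thus encodes two bits no better than the standard qubit code.

## 6 Proof of Theorem 2

We use two standard explicit graphs. Below, $L$ is a sufficiently large power of two, and both graphs are constructible in time polynomial in $L$.

- **Code.** There are constants $D,\delta>0$ and a bipartite graph with left side $[L]$, $L/2$ right vertices and left degree $D$, in which every left set $S$ with $|S|\le\delta L$ has at least $\frac34D|S|$ neighbors [5]. If such an $S$ is nonempty, some right vertex is therefore adjacent to exactly one of its elements.
- **Disperser.** For every constant $\sigma>0$ there are a constant $\Delta$ and maps $\Gamma_1,\dots,\Gamma_\Delta:[L]\to[L]$ with the following property. If $|S|\ge\delta L/3$, then all but $\sigma L$ elements $v$ have $\Gamma_j(v)\in S$ for some $j$. The neighbor maps of a regular expander with small enough normalized second eigenvalue have this property, by the expander mixing lemma [11].

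Fix $\sigma<\beta/(8\Delta_0)$.

### 6.1 The reduction

Let $G=(V,E)$ be an instance of *Gap-3col* with $V=[n]$, and choose $L$ with $n\le L<2n$. Orient the edges arbitrarily. We first form an auxiliary bipartite multigraph, whose vertices we call *sites* and whose edges we call *bonds*.

- Each $v\in V$ gives two sites $a_v,b_v$, joined by two bonds $e_v,e_v'$.
- Each edge $vw\in E$ gives a bond $f_{vw}$ joining $b_v,a_w$ and a bond $g_{vw}$ joining $b_w,a_v$.

The edge $vw$ thus lies under two cycles through $a_v,b_v,a_w,b_w$, namely
$$C_{vw}=(e_v,f_{vw},e_w',g_{vw}),\qquad C'_{vw}=(e_v',f_{vw},e_w,g_{vw}).$$

**Definition 8 (preparations and blocks).** There are three kinds of preparations:

- a *base* preparation for each element of $[L]$;
- a *site* preparation $(s,j)$ for each site $s$ and each $j\in[\Delta]$;
- a *link* preparation $(e,j,j')$ for each bond $e$ and all $j,j'\in[\Delta]$.

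There are three kinds of *blocks*, each of which is a set of preparations:

- a *check* for each non-isolated right vertex of the code graph, consisting of its neighbors;
- a *tie* $\{(s,j),\Gamma_j(v)\}$ for each $v\in V$, $s\in\{a_v,b_v\}$ and $j\in[\Delta]$;
- a *link* $\{(s,j),(s',j'),(e,j,j')\}$ for each bond $e$ with ends $s,s'$ and all $j,j'\in[\Delta]$.

We write $n_x\ge1$ for the number of blocks containing $x$, and $u_\alpha$ for the link preparation in a link $\alpha$. Note that $n_{u_\alpha}=1$, and that $n_x\ge2$ for site preparations.

There is one tie for each site preparation and one link for each link preparation. Hence
$$\#\text{blocks}\le X-L/2,\qquad X=L+2\Delta n+2\Delta^2(n+|E|)=O(L).\tag{4}$$

A *square* consists of a cycle $C_{vw}$ or $C'_{vw}$ together with site preparations $x_1,x_2,x_3,x_4$ at $a_v,b_v,a_w,b_w$. Let $\alpha_i$ be the link that joins $x_i$ to $x_{i+1}$ over the $i$th bond of the cycle, with indices taken modulo 4. A square over $C_{vw}$ has the single *marking* $t=(0,0,0,0)$. A square over $C'_{vw}$ has the two markings $(3,0,0,0)$ and $(0,3,0,0)$.

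**Definition 9 (data).** Each block $\alpha$ gives a measurement. Its outcome distribution is $(1/n_x,\,1-1/n_x,\,0)$ on $x\in\alpha$ and $(0,1,0)$ on all other preparations. In a model, we denote its first effect by $E_\alpha$.

Each square and each of its markings $t$ give a further measurement, with these distributions.

| preparation | outcome 1 | outcome 2 | outcome 3 |
|---|---|---|---|
| $u_{\alpha_i}$ | $1/4$ | $3/4$ | $0$ |
| $x_i$ | $t_i/(4n_{x_i})$ | $(8-t_i)/(4n_{x_i})$ | $1-2/n_{x_i}$ |
| any other | $0$ | $0$ | $1$ |

No entry is missing, and $Y=O(X)$.

### 6.2 What a square tests

Throughout this section, models are compressed to the span of the ranges of their states. Given a model of the block measurements, call a link $\alpha$ *sharp* if
$$E_\alpha=\rho_{u_\alpha}=|\eta_\alpha\rangle\langle\eta_\alpha|$$
for a unit vector $\eta_\alpha$. Distinct sharp links have orthogonal vectors, since $\operatorname{tr}(E_\alpha\rho_{u_{\alpha'}})=0$. For a sharp link put
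$$\xi_{x,\alpha}=\sqrt{n_x}\,\sqrt{\rho_x}\,\eta_\alpha .$$
This is a unit vector if $x\in\alpha$ and is zero otherwise. For a square with four sharp links, define
$$\omega_i=\langle\xi_{x_i,\alpha_{i-1}},\xi_{x_i,\alpha_i}\rangle,\qquad\Theta=\omega_1\omega_2\omega_3\omega_4 .$$

**Lemma 10.** *Consider a square with four sharp links and a marking with $t_i=0$ for all $i\ne k$. The following are equivalent.*

- *Some measurement $(F_1,F_2,F_3)$ reproduces the data of this marked square.*
- *$|\omega_i|=1$ for all $i\ne k$, and $2-2\operatorname{Re}\Theta=t_k$.*

*Proof.* Write $\eta_i=\eta_{\alpha_i}$, and let $P$ project onto the span of these four vectors. Suppose that $F$ is psd, is supported on this span, and has $\langle\eta_i,F\eta_i\rangle=1/4$ for all $i$. Then $4\langle\eta_i,F\eta_j\rangle=\langle\lambda_j,\lambda_i\rangle$ for some unit vectors $\lambda_i$. Put $\mu_i=\langle\lambda_{i-1},\lambda_i\rangle$. Since $x_i$ lies only in the links $\alpha_{i-1}$ and $\alpha_i$ of the square,
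$$4n_{x_i}\operatorname{tr}(F\rho_{x_i})=\big\|\lambda_{i-1}\otimes\xi_{x_i,\alpha_{i-1}}+\lambda_i\otimes\xi_{x_i,\alpha_i}\big\|^2=2+2\operatorname{Re}(\mu_i\omega_i).\tag{5}$$

"⇒": The first row of the table gives $F_3\eta_i=0$, so $F_1+F_2-P$ is psd. The table and the block data give $\operatorname{tr}((F_1+F_2-P)\rho_x)=0$ for every $x$. The ranges of the states span the space, so $F_1+F_2=P$. Thus (5) applies to $F_1$.

For $i\ne k$ it gives $\mu_i\omega_i=-1$, and so $|\mu_i|=|\omega_i|=1$. All four $\lambda_i$ are then parallel, which implies $\mu_1\mu_2\mu_3\mu_4=1$. Hence $\mu_k\omega_k=-\Theta$, and (5) for $i=k$ reads $t_k=2-2\operatorname{Re}\Theta$.

"⇐": Choose complex numbers $\lambda_i$ of modulus one with $\mu_i\omega_i=-1$ for the three indices $i\ne k$. Again $\mu_k\omega_k=-\Theta$. Let $F_1$ project onto the unit vector $\frac12\sum_i\lambda_i\eta_i$, and put $F_2=P-F_1$ and $F_3=I-P$. Equation (5) gives the second row of the table. The other rows follow from the block data. ∎

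### 6.3 Yes-instances

**Lemma 11.** *If $G$ is 3-colorable, then $d(p)\le X-L/2$.*

*Proof.* Write a proper coloring as cube roots of unity $h_v$. Take an orthonormal basis $(\eta_\alpha)$ indexed by the blocks. Let $E_\alpha=|\eta_\alpha\rangle\langle\eta_\alpha|$, and use the pure states
$$\psi_x=n_x^{-1/2}\sum_{\alpha\ni x}\bar\theta_{x,\alpha}\,\eta_\alpha .$$
Here $\theta_{x,\alpha}=h_v$ if $x$ is at the site $a_v$ and $\alpha$ is a link over $e_v$ or over a bond $g_{vw}$. In all other cases $\theta_{x,\alpha}=1$.

These choices reproduce the block data. Every link is sharp, and $\xi_{x,\alpha}=\theta_{x,\alpha}\psi_x$ for $x\in\alpha$. So all $\omega_i$ have modulus one. A square over $C_{vw}$ has $\Theta=1$. A square over $C'_{vw}$ has $\Theta=\bar h_vh_w$, so that $2-2\operatorname{Re}\Theta=3$. Lemma 10 supplies the remaining measurements, and (4) bounds the dimension. ∎

### 6.4 No-instances

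**Lemma 12.** *Suppose the data have a model of dimension at most $X-2$. Then there is a set $V'\subseteq V$ with $|V\setminus V'|\le2\sigma L$, and a choice of one preparation at each site $a_v,b_v$ with $v\in V'$, such that every link joining two chosen preparations is sharp.*

*Proof.* We first pass from mixed states to vectors. Choose $\psi_x\in\operatorname{ran}\rho_x$ so that

(i) $E_\alpha\psi_x\ne0$ whenever $x\in\alpha$;

(ii) for each link $\alpha$ with $\operatorname{rank}E_\alpha\ge2$, the three vectors $E_\alpha\psi_x$ with $x\in\alpha$ span at least two dimensions.

Each single requirement defines a Zariski-open subset of $\prod_x\operatorname{ran}\rho_x$, so it suffices to see that each can be met. For (i), this holds because $\operatorname{tr}(E_\alpha\rho_x)>0$. For (ii), note that $E_\alpha\rho_x=0$ for $x\notin\alpha$. So $\operatorname{ran}E_\alpha$ is the sum of the three nonzero spaces $E_\alpha(\operatorname{ran}\rho_x)$ with $x\in\alpha$. These are not all the same line, so two of them contain independent vectors.

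Since the dimension is at most $X-2$, there is a two-dimensional space $\mathcal C$ of vectors $c$ with $\sum_xc_x\psi_x=0$. Applying $E_\alpha$ gives
$$\sum_{x\in\alpha}c_x\,E_\alpha\psi_x=0\qquad\text{for all }c\in\mathcal C.\tag{6}$$
By (i), the support of $c$ never meets a block in exactly one element. If $c$ vanishes on the base preparations, the ties and then the links force $c=0$. The checks and the code property now show that every nonzero $c\in\mathcal C$ is nonzero on more than $\delta L$ base preparations.

Let $\ell_x\in\mathcal C^*$ be the functional $c\mapsto c_x$. Every line through $0$ in $\mathcal C^*$ annihilates some nonzero $c$. So more than $\delta L$ base preparations have $\ell_x$ outside that line.

We claim that there are sets $S_1,S_2$ of at least $\delta L/3$ base preparations each, such that $\ell_x,\ell_{x'}$ are linearly independent whenever $x\in S_1$ and $x'\in S_2$. Group the base preparations with $\ell_x\ne0$ according to the line spanned by $\ell_x$. If some group has at least $\delta L/3$ members, let $S_1$ be that group. Otherwise let $S_1$ be a union of groups of total size between $\delta L/3$ and $2\delta L/3$. In both cases let $S_2$ be the union of the remaining groups. The claim follows.

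Let $V'$ consist of the vertices $v$ for which $\Gamma_j(v)\in S_1$ and $\Gamma_{j'}(v)\in S_2$ for some $j,j'$. The disperser property gives $|V\setminus V'|\le2\sigma L$. For $v\in V'$, choose the preparations $(a_v,j)$ and $(b_v,j')$.

The two functionals in a tie have the same kernel, so they span the same line. Every bond joins an $a$-site to a $b$-site. Hence, in a link $\alpha$ joining chosen preparations, the two site functionals are independent. By (6), the three vectors $E_\alpha\psi_x$ satisfy two independent linear relations. By (ii), $\operatorname{rank}E_\alpha\le1$. Finally, $E_\alpha\preceq I$ and $\operatorname{tr}(E_\alpha\rho_{u_\alpha})=1$, so $\alpha$ is sharp. ∎

**Lemma 13.** *If $d(p)\le X-2$, then some 3-coloring of $G$ leaves fewer than $\beta|E|$ edges monochromatic.*

*Proof.* Use the preparations chosen in Lemma 12. Write $\xi_{s,e}$ for the vector belonging to the chosen preparation at site $s$ and the link over bond $e$ between chosen preparations. For $v\in V'$, define
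$$h_v=\langle\xi_{a_v,e_v'},\xi_{a_v,e_v}\rangle\,\langle\xi_{b_v,e_v},\xi_{b_v,e_v'}\rangle .$$

Let $vw$ be an edge with both ends in $V'$. Let $\Theta$ and $\Theta'$ belong to the squares over $C_{vw}$ and $C'_{vw}$ on the chosen preparations. Lemma 10 applied to the first square gives $\Theta=1$, so its four $\omega_i$ have modulus one. Applied to both markings of the second square, it shows that those four $\omega_i$ also have modulus one, and that $\operatorname{Re}\Theta'=-1/2$. Thus $\Theta'=e^{\pm2\pi i/3}$.

The two cycles share the bonds $f_{vw}$ and $g_{vw}$. So at each of the four sites, the three unit vectors involved are parallel, and $|h_v|=|h_w|=1$. Replacing $e_v'$ by $e_v$ in a cycle multiplies its product of inner products by $h_v$, and likewise for $w$. Therefore
$$h_w/h_v=\Theta'/\Theta=e^{\pm2\pi i/3}.$$

Divide the unit circle into three equal half-open arcs. Color each $v\in V'$ with $|h_v|=1$ by the arc containing $h_v$, and color the other vertices arbitrarily. No edge inside $V'$ is monochromatic. Since $L<2n\le4|E|$, the number of other edges is at most $2\sigma L\Delta_0\le8\sigma\Delta_0|E|<\beta|E|$. ∎

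By Lemma 11 and (4), yes-instances of *Gap-3col* give $d(p)\le(1-\gamma)X$ for a constant $\gamma>0$. By Lemma 13, no-instances give $d(p)\ge X-1$. This proves Theorem 2.

## 7 Proof of Theorem 3

Take a bipartite graph whose vertices are the $X$ preparations. Give each ordered pair of adjacent vertices a *capacity* $\kappa(x,x')\in(0,1]$, and set $\kappa(x,x')=0$ for distinct non-adjacent vertices.

For each ordered pair $x\ne x'$, introduce a binary measurement that is observed only on these two preparations. Its first outcome has probability $1$ on $x'$ and $\kappa(x,x')$ on $x$. Classical states are distributions $\mu_x$ on a set of hidden values. They admit such a measurement exactly when
$$\mu_x(\operatorname{supp}\mu_{x'})\le\kappa(x,x').\tag{7}$$
Indeed, the first outcome must be certain on $\operatorname{supp}\mu_{x'}$, and its probability elsewhere is free.

**Lemma 14.** *The following are equivalent.*

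- *These data have a classical model of dimension at most $X-1$.*
- *The graph has a nonempty subtree $T$ in which every vertex $x$ satisfies $\sum_{x':\,xx'\in T}\kappa(x,x')\ge1$.*

*Proof.* "⇐": Use one hidden value for each edge of $T$ and one for each vertex outside $T$. This makes $X-1$ values. A vertex of $T$ spreads its probability over its edges within the capacities. Every other vertex uses its own value. Then (7) holds.

"⇒": By (7), preparations that share a hidden value are adjacent. The graph has no triangles, so each value in use belongs to one or two preparations. Regard it as a loop or an edge. The resulting multigraph has fewer edges than vertices, so one of its components is a tree, with no loops or parallel edges. On this component, (7) gives the required inequalities. ∎

We reduce from three-dimensional matching, which is *NP*-complete [12]. An instance consists of $m$ triples in $[r]\times B\times C$, with $|B|=|C|=r$. The question is whether $r$ of the triples are pairwise disjoint.

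As vertices take a root, the elements of $[r]$, $B$ and $C$, and the triples. Join the root to each $i\in[r]$, and join each triple to its three elements. This graph is bipartite. Assign capacities as follows.

- The root has capacity $1/r$ toward each neighbor.
- A triple has capacity $1/3$ toward each neighbor.
- An element of $B\cup C$ has capacity $1$ toward each neighbor.
- An element of $[r]$ has capacity $m/(m+1)$ toward the root and $1/(m+1)$ toward each of its triples.

In a subtree as in Lemma 14, the root and the triples need all their edges. An element of $B\cup C$ needs at least one edge. An element of $[r]$ needs its edge to the root and at least one edge to a triple.

Any such subtree therefore contains the root, every $i\in[r]$, and a triple for each $i$. If two of these triples shared an element, the subtree would contain a cycle. So they form a matching. Conversely, a matching together with its elements and the root is such a subtree. Hence *Classical-Save-1* is *NP*-hard. ∎

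## 8 Conclusions

Whether the trivial quantum model is optimal is decided by one semidefinite program, although the classical version of the question is *NP*-hard. Finding an exact model that is smaller by two dimensions is *NP*-hard, even when a constant fraction of the dimensions could be removed.

Three questions are left open.

- The constant $\gamma$ in our reduction is small. Does hardness persist for every $\gamma<1/2$?
- Theorem 2 concerns exact fits. How much error in the probabilities does it tolerate?
- Our yes-instances use complex phases, and our tests use several measurements. Does the linear gap hold for real models, or for a single measurement?

## Appendix A. Proof of Corollary 5

Relax the last condition in (2) to
$$|(H_{yz})_{xx}-p_{xyz}H_{xx}|\le\varepsilon H_{xx},$$
and call the feasible set $\mathcal K$. By the construction in Section 5.2, every point of $\mathcal K$ gives a model of dimension $X-1$ with error at most $\varepsilon$.

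The set $\mathcal K$ is convex, all its matrix entries lie in $[-1,1]$, and it has a polynomial-time separation oracle. It lies in the rational affine space $\mathcal A$ of symmetric tuples with $H_{yz}\vec1=0$, $\sum_zH_{yz}=H$ and $\operatorname{tr}H=1$. We show that if (2) is feasible, then $\mathcal K$ contains a ball in $\mathcal A$ of radius $(\varepsilon/XZ)^{O(1)}$. The ellipsoid method [10] then either finds a point of $\mathcal K$ or shows that there is no such ball. In the second case $d(p)=X$ by Theorem 1.

Take a solution of (2), and choose $x_0$ with $H_{x_0x_0}\ge1/X$. Let $e_x$ denote the standard basis vectors, and put
$$q_{xyz}=\Big(1-\frac\varepsilon4\Big)\bar p_{xyz}+\frac{\varepsilon}{4Z},\qquad K_{yz}=\sum_{x\ne x_0}q_{xyz}\,(e_x-e_{x_0})(e_x-e_{x_0})^T .$$
The sum $K=\sum_zK_{yz}$ is the Laplacian of a star. It does not depend on $y$, and $K\succeq I$ on $\vec1^{\,\perp}$.

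Let $\tau=\varepsilon/(4X^2)$, $H'=H+\tau K$ and $H'_{yz}=H_{yz}+\tau K_{yz}$. Then $H'_{xx}\ge\tau$ for all $x$, and $H'_{yz}\succeq\frac{\tau\varepsilon}{4Z}I$ on $\vec1^{\,\perp}$.

For $x\ne x_0$, the error $|(H'_{yz})_{xx}-p_{xyz}H'_{xx}|$ is at most $\tau\varepsilon/4$. For $x=x_0$, it is at most $\tau(X-1)\le\varepsilon/(4X)$. In both cases it is at most $\varepsilon H'_{xx}/4$. So every relaxed inequality holds with slack at least $3\varepsilon\tau/4$. Dividing the tuple by $\operatorname{tr}H'\le2$ gives the center of the required ball. ∎
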